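# Convergence to equilibria under set-valued assessments: a proof by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quaeghebeur and de Cooman showed for finite two-player games that convergent play can only converge to an equilibrium, even when the players' assessments are sets of strategies. Their result assumes strongly asymptotically myopic behavior, with assessments that are adaptive (when play becomes constant) or asymptotically empirical (when its frequencies converge). We prove both cases, under the same assumptions, with one chain of equalities. The same chain gives a converse: when frequencies and assessments converge to the same profile, this profile is an equilibrium if and only if each player's time-averaged loss, measured against his own assessments, tends to zero.

*Key words:* learning, fictitious play, set-valued assessment rules, imprecise Dirichlet model, averaging

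*MSC:* 91A26

## 1 Introduction

This paper gives a short proof of the main convergence result of Quaeghebeur and de Cooman [7, Theorems 3 and 4]. Two players meet again and again in a finite game. Before every round, each of them has in mind a set of strategies that his opponent may use, and he plays a reply that is nearly optimal against them. The result says that if play settles down, if the sets follow what is observed, and if the departures from optimality die out, then the limit is an equilibrium. For sets with a single element, it is due to Fudenberg and Kreps [2, Propositions 4.1 and 4.2].

Why must the limit be an equilibrium? The usual answer [3, Ch. 2], also the one given in [7], is indirect. Otherwise the limit would put weight on some inferior pure strategy, and one shows that this strategy is eventually abandoned.

We compute instead how much a player loses at the limit by not playing a best reply. This loss is affine in his own strategy, so it is the long-run average of the losses of the moves he has made. Those losses tend to zero, and so does their average.

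Where can the details be found? Sec. 2 fixes the notation, and Secs. 3 and 4 recall the assumptions on assessments and behavior. Sec. 5 states the results, and Sec. 6 compares the argument with earlier ones. The proofs are in the Appendix; they use no result from the cited literature.

## 2 Games, histories and notation

We mostly keep the notation of [7]. Player $i$, whose opponent is $-i$, has a finite set $S^i$ of *pure strategies*. These are identified with the vertices of the simplex $\Sigma^i$ of *mixed strategies*, on which $\|\cdot\|$ denotes the sum of the absolute values of the components. His *payoff* $u^i(\sigma^i,\sigma^{-i})$ is bilinear, and $M>0$ bounds the absolute values of all payoffs.

An infinite *history* $h_\infty=(s_1,s_2,\dots)$ lists the pure profiles $s_k=(s_k^i,s_k^{-i})$ played in successive rounds. The *frequencies* after $t$ rounds are $\nu_t=(\nu_t^i,\nu_t^{-i})$, where
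$$\nu_t^i=\frac1t\sum_{k=1}^t s_k^i .$$

The *loss* of player $i$ is
$$\ell^i(\sigma^i,\sigma^{-i}):=\max_{s^i\in S^i}u^i(s^i,\sigma^{-i})-u^i(\sigma^i,\sigma^{-i})\ \ge 0 .$$
A profile $\sigma_*$ is an *equilibrium* when neither player gains by deviating, that is, when $\ell^i(\sigma_*)=0$ for both. The loss is affine in $\sigma^i$. Replacing the opponent's strategy $\beta$ by $\beta'$ changes each of its two terms by at most $M\|\beta-\beta'\|$, so
$$|\ell^i(\sigma^i,\beta)-\ell^i(\sigma^i,\beta')|\le 2M\|\beta-\beta'\|. \tag{1}$$

This is the familiar gap function, which goes back to Nikaidô and Isoda [6]. It often serves as a Lyapunov function for learning dynamics; see for example Hadikhanloo et al. [4, Sec. 4.1].

## 3 Assessing the opponent

An *assessment rule* gives player $i$, after $t\ge0$ rounds, a nonempty set $\mu_t^{-i}\subseteq\Sigma^{-i}$ that depends on the history so far. (Nonemptiness is tacit in [7]; empty sets would satisfy the hypotheses of the theorems vacuously.) The set need not be closed or convex.

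The rule is *adaptive* if for every $t$ and $\varepsilon>0$ there is a $t^*>t$ with the following property. After any history of length $t'>t^*$, every element of $\mu_{t'}^{-i}$ gives weight less than $\varepsilon$ to each pure strategy that the opponent did not use in rounds $t+1,\dots,t'$.

The rule is *asymptotically empirical* if, along every infinite history,
$$\lim_{t\to\infty}\ \sup_{\beta\in\mu_t^{-i}}\|\beta-\nu_t^{-i}\|=0. \tag{2}$$

The leading example in [7] is the *imprecise Dirichlet model* (IDM) of Walley [8]. For a prior weight $r_0>0$, it has $\mu_0^{-i}=\Sigma^{-i}$ and
$$\mu_t^{-i}=\frac{r_0}{r_0+t}\,\Sigma^{-i}+\frac{t}{r_0+t}\,\nu_t^{-i}. \tag{3}$$

## 4 Choosing a strategy

A *behavior rule* gives player $i$, after $t$ rounds, the mixed strategy $\phi_t^i$ that he uses in round $t+1$. A history is *compatible* with the behavior rules if $\phi_{k-1}^i(s_k^i)>0$ for both players and all $k\ge1$.

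A behavior rule is *myopic* relative to an assessment rule if $\phi_t^i$ always has zero loss against some element of $\mu_t^{-i}$. It is *strongly asymptotically myopic* if there are positive numbers $\varepsilon_t\to0$ such that, after every history of length $t$,
$$\ell^i(s^i,\beta)\le\varepsilon_t\qquad\text{whenever }\phi_t^i(s^i)>0\text{ and }\beta\in\mu_t^{-i}. \tag{4}$$

The classes of rules in this section and the previous one come from Fudenberg and Kreps [2]. We have given the set-valued versions of [7, Secs. 3.4 and 4.4].

## 5 Convergence results

### 5.1 Convergence to a pure profile

We begin with play that becomes constant. This is Theorem 3 of [7], which extends [2, Proposition 4.1].

**Theorem 1 (eventually constant play)** *Let both players have adaptive assessment rules, and behavior rules that are strongly asymptotically myopic relative to them. If a compatible infinite history has $s_k=s_*$ for all $k$ beyond some $t_0$, then $s_*$ is an equilibrium.*

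### 5.2 Convergence to a mixed profile

When only the frequencies converge, more is asked of the assessments. This is Theorem 4 of [7], which extends [2, Proposition 4.2].

**Theorem 2 (convergent frequencies)** *Let both players have asymptotically empirical assessment rules, and behavior rules that are strongly asymptotically myopic relative to them. If $\nu_t\to\sigma_*$ along a compatible infinite history, then $\sigma_*$ is an equilibrium.*

Myopia involves one element of the assessment, whereas (4) involves all of them. For the IDM this causes no difficulty, because its sets shrink.

**Corollary 3 (players using the IDM)** *Let both players be myopic relative to assessments of the form (3). If $\nu_t\to\sigma_*$ along a compatible infinite history, then $\sigma_*$ is an equilibrium.*

### 5.3 A necessary and sufficient condition

Behavior enters the proof of Theorems 1 and 2 only at its last equality. Stopping just before it gives the following statement, in which $\beta_k^{-i}$ may be read as player $i$'s forecast for round $k$.

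**Theorem 4 (the loss at the limit)** *Let $\nu_t\to\sigma_*$ along an infinite history. For each player $i$, let $\beta_k^{-i}\in\Sigma^{-i}$ be any sequence that converges to $\sigma_*^{-i}$. Then*
$$\ell^i(\sigma_*)=\lim_{t\to\infty}\frac1t\sum_{k=1}^t\ell^i(s_k^i,\beta_k^{-i}).$$
*Hence $\sigma_*$ is an equilibrium if and only if this limit is zero for both players.*

The condition allows large mistakes to recur forever. Suppose that each player earns $1$ from his first pure strategy and $0$ from his second, whatever the opponent does, and uses the second exactly when the round number is a square. Then (4) fails, but the average loss $\lfloor\sqrt t\rfloor/t$ tends to zero.

## 6 Overview of the simplifications and conclusions

What has been saved? In [7], both theorems rest on a common lemma [7, Lemma 5]. Its proof writes every assessed strategy as a perturbation of the limit, estimates the perturbation coefficients, and nests one argument by contradiction inside another. None of this is needed here.

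A more demanding comparison is with the textbook argument for point-valued assessments [2; 3, Ch. 2]. It is the simplest earlier proof we know, and it carries over to sets once an element is picked from each. Like ours, it starts from the convergence of the assessments and uses the continuity of the payoffs. It then takes four steps:

1. It characterizes equilibria by their supports, to extract from a non-equilibrium limit a pure strategy with positive weight and a positive payoff gap.
2. It finds a round beyond which the errors in assessment and in optimization are too small to bridge that gap.
3. It deduces that the strategy is never played again.
4. It contradicts the positive limiting frequency of that strategy.

Eq. (A.1) below replaces these steps with the fact that averages of a sequence tending to zero also tend to zero. It needs no distinguished pure strategy, payoff gap, threshold round, subsequence or contradiction. The textbook argument is already short, so the saving over it lies more in structure than in length. Step 3 shows that it proves something stronger than is needed: the inferior strategy in Sec. 5.3 is never abandoned, and averaging applies there unchanged.

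The ingredients are standard. Averaging a per-round inequality that is linear in the move is routine in no-regret learning [1]. For fictitious play, Monderer, Samet and Sela [5] compare a player's average past payoff with the payoff he expects next. Our contribution is only to observe that one such average proves both convergence theorems of [7] and identifies the exact condition on behavior behind them.

## A Appendix: proofs

**Proof of Theorems 1 and 2.** In Theorem 1 put $\sigma_*:=s_*$, so that $\nu_t\to\sigma_*$ in both theorems. Fix a player $i$, and pick any $\beta_k\in\mu_{k-1}^{-i}$ for each $k\ge1$.

Then $\beta_k\to\sigma_*^{-i}$. In Theorem 2 this follows from (2). In Theorem 1, adaptivity with $t=t_0$ gives $\beta_k(s^{-i})\to0$ for every $s^{-i}\ne s_*^{-i}$, so the remaining component tends to $1$.

Now
$$\ell^i(\sigma_*)
=\lim_{t\to\infty}\frac1t\sum_{k=1}^t\ell^i(s_k^i,\sigma_*^{-i})
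=\lim_{t\to\infty}\frac1t\sum_{k=1}^t\ell^i(s_k^i,\beta_k)
=0. \tag{A.1}$$
The first equality holds because the loss is affine in its first argument: the first average equals $\ell^i(\nu_t^i,\sigma_*^{-i})$, and $\nu_t^i\to\sigma_*^i$. The second holds because, by (1), the $k$-th terms differ by at most $2M\|\beta_k-\sigma_*^{-i}\|$, which tends to zero. The third holds because compatibility and (4) give $0\le\ell^i(s_k^i,\beta_k)\le\varepsilon_{k-1}\to0$.

Since $i$ was arbitrary, $\sigma_*$ is an equilibrium. $\square$

**Proof of Corollary 3.** By (3), all elements of $\mu_t^{-i}$ lie within $2r_0/(r_0+t)$ of each other and, for $t\ge1$, of $\nu_t^{-i}$. This gives (2). By myopia, $\ell^i(\phi_t^i,\beta)=0$ for some $\beta\in\mu_t^{-i}$. The loss is nonnegative and affine in its first argument, so $\ell^i(s^i,\beta)=0$ whenever $\phi_t^i(s^i)>0$. By (1), condition (4) then holds with $\varepsilon_t=4Mr_0/(r_0+t)$, and Theorem 2 applies. $\square$

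**Proof of Theorem 4.** The first two equalities of (A.1) use only that $\nu_t^i\to\sigma_*^i$ and $\beta_k\to\sigma_*^{-i}$. Apply them with $\beta_k=\beta_k^{-i}$. $\square$
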